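# Universality of sparsely connected expand-and-sparsify representations

Claude

*Autonomous unpublished manuscript*

## Abstract

An expand-and-sparsify network computes $m$ linear functions of a unit vector $x\in\mathbb R^d$ and reports, as a binary vector $z$, which $k$ of them are largest. When every unit sees the whole input, linear functions of $z$ are known to approximate all continuous functions of $x$. In the circuits that motivate the model, however, a unit sees only a small number $s$ of coordinates. If such units fire independently of one another, the readout is confined to sums of functions of $s$ variables.

We show that winner-take-all competition removes this restriction. Random wiring with independent integer weights gives universal approximation with two inputs per unit, in every dimension. We then determine the price of sparse wiring. For every $1\le s<d$, the best error attainable on Lipschitz functions with at most $m$ units and at most $k$ winners has order exactly
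$$m^{-1/(d-1)}+k^{-1/(d-s)}.$$
Thus sparse wiring costs only a constant factor in width, but it forces many units to be active. Learning the expansion improves the second term by at most a logarithmic factor. Finally, for continuously distributed weights, universality remains possible in every $L^p$ with $p<\infty$, while a topological obstruction rules out uniform approximation when $s\le\log_2 d-2$.

## 1 Introduction

The expansion layers of the brain are sparse in two senses: few of their cells respond to a stimulus, and each cell has few inputs. In the fly, about 50 olfactory channels feed about 2000 Kenyon cells, and each cell samples only a handful of channels, apparently at random [2]. Inhibition from one neuron then silences all but the most strongly driven cells [9]. Granule cells of the cerebellum have even fewer inputs, typically four [10].

Dasgupta and Tosh [4] studied the expressivity of a two-step model of such circuits.

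1. *Expansion.* An input $x$ on the unit sphere $S^{d-1}$ gives unit $j$ the score $\theta_j\cdot x$, where $\theta_1,\dots,\theta_m$ are the rows of a matrix $\Theta$.
2. *Sparsification.* The $k$ units with the highest scores fire, and $z\in\{0,1\}^m$ records which they are. This is $k$-winner-take-all ($k$-WTA).

They proved that if the rows are uniformly random unit vectors, then linear functions of $z$ approximate Lipschitz functions with error $O(((k+\log m)/m)^{1/(d-1)})$. Later work has treated classification [14], density estimation [15] and learned expansions [1]. These analyses concern dense rows. The approximation argument needs each unit to respond only to a small neighborhood, and this fails for sparse rows. Expansions with a constant number of inputs per unit were left as an open problem in [4].

There is good reason to expect a negative answer. Harris [7] showed that random features with $s$ inputs each, and no competition, form an additive model of order $s$. No number of such features can approximate $x_1x_2\cdots x_{s+1}$. Winner-take-all seems to add little, since the units interact only through one shared threshold.

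We ask two questions. (1) Can a sparsely connected $k$-WTA layer nevertheless make every continuous function accessible to a linear readout? (2) If so, what does sparse connectivity cost?

The answer to the first is yes. Let each unit choose two coordinates at random and weight them by, say, Gaussians rounded to the nearest integer. Let a fixed fraction of the units win. The result is a universal approximator in the uniform norm (Theorem 5). For heavier-tailed integer weights and data on a piecewise polynomial manifold, the required width is polynomial in the ambient dimension (Theorem 6). The mechanism is different from that of the dense case. The identity of the *last* winner reveals how many units of other kinds have beaten it. This count depends on all coordinates of $x$, and it turns out to locate $x$ accurately.

For the second question we give matching upper and lower bounds (Theorem 9). Up to constants depending on $d$, accuracy $\epsilon$ with $s$ inputs per unit requires
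$$m\ge \epsilon^{-(d-1)}\qquad\text{and}\qquad k\ge\epsilon^{-(d-s)},$$
and one explicit matrix meets both bounds. So removing one input from every unit multiplies the required number of active units by $1/\epsilon$. Extra width cannot substitute for this activity. Neither, up to a logarithm, can tuning $\Theta$ to the target (Theorem 10).

These constructions contain units with identical rows, so we also ask how much depends on exact repetition. For average error, it is not needed. The optimal rate holds on an open set of matrices, and there is a fixed continuous distribution of sparse rows that is universal (Theorem 11). For worst-case error the situation is different. When $s\le\log_2d-2$, every continuous distribution fails, the Gaussian included (Theorem 12).

Two earlier ideas are close to ours. Maass [11] used the fact that the rank of one unit counts the units above it to simulate two-layer threshold circuits with one $k$-WTA gate, and he proved universality for a soft version of the gate. There the weights are designed for the target, and the number of inputs per unit is unrestricted. The device of packing several coordinates into the digits of one number, which appears in our optimal construction, goes back to Kolmogorov's superposition theorem [8].

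Proofs are collected in Section 7.

## 2 Preliminaries

Inputs lie in a set $\mathcal X\subset S^{d-1}$, with $d\ge2$. Unless stated otherwise, $\mathcal X$ is the whole sphere. We write $\|\cdot\|$ for the Euclidean norm and $e_i$ for the coordinate vectors. For $I\subset[d]=\{1,\dots,d\}$, let $\mathbb R^I$ be the corresponding coordinate subspace and $x_I$ the projection of $x$ onto it. The matrix $\Theta$ has *fan-in* $s$ if each row has at most $s$ nonzero entries. Units with the same row are called *copies*.

A rule for ties must be fixed in advance, since a rule that was free to inspect $x$ could do the computation itself. For vectors $a,b$, write $a\succ_x b$ if $a\cdot x>b\cdot x$, or if $a\cdot x=b\cdot x$ and $a$ is lexicographically larger. We rank units by applying $\succ_x$ to their rows, and we rank copies by increasing index. The code $z(x)$ is the indicator of the first $k$ units. Any other fixed priority order gives the same code outside finitely many hyperplanes, after renumbering copies. Our lower bounds hold for every fixed priority order.

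We measure expressivity by
$$E_p(\Theta,k)=\sup_{f\ 1\text{-Lipschitz}}\ \inf_{w\in\mathbb R^m}\ \|f-w\cdot z\|_p .$$
Here $\|\cdot\|_\infty$ is the supremum over all of $\mathcal X$. For $1\le p<\infty$, the norm is that of $L^p(\mu)$, where $\mu$ is the uniform distribution on the sphere. Since $\sum_jz_j=k$, constants are linear in $z$, and so $E_p\le E_\infty\le1$. Lipschitz functions are dense among continuous ones, so $E_\infty\to0$ implies universal approximation.

For comparison, consider the $k$-thresholding scheme of [4], in which each unit compares its score with a fixed threshold of its own. With fan-in $s$, each $z_j$ then depends on at most $s$ coordinates, and the additive barrier of [7] applies.

**Lemma 1.** *Let $s<d$ and $f(x)=x_1\cdots x_{s+1}$. If $F$ is a sum of functions that each depend on at most $s$ coordinates, then $\|f-F\|_p\ge\|f\|_p$ for all $1\le p\le\infty$.*

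For dense rows, [4] found thresholding preferable to winner-take-all. For sparse rows, we will see that the comparison is reversed.

## 3 Approximation guarantees under random sparse connectivity

### 3.1 The last winner

Partition the inputs according to which unit is ranked $k$th:
$$D_j=\{x\in\mathcal X:\ \text{unit } j\text{ has rank } k\text{ at }x\}.$$
We call these sets *cells*. Say that $(\Theta,k)$ is *readable* if every unit $j$ with $D_j\ne\emptyset$ has a copy of larger index, and let $j^+$ be the first such copy.

For a target $f$ and a nonempty cell $D_j$, let $f_j$ be any value or average of $f$ on $D_j$. Define
$$\widehat f=\sum_{j:\,D_j\neq\emptyset}f_j\,(z_j-z_{j^+}).\tag{1}$$
This is a linear function of $z$, with coefficients at most $2\sup|f|$ in absolute value.

**Lemma 2.** *If $(\Theta,k)$ is readable, then $\widehat f=f_j$ on $D_j$. Consequently $E_\infty(\Theta,k)\le\max_j\operatorname{diam}(D_j)$.*

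### 3.2 Cell diameters

Now let the rows be drawn independently from a distribution $\nu$. At any two inputs in $D_j$, unit $j$ is beaten by equally many units. When rows repeat, their multiplicities fluctuate at random, and two substantially different sets of rows are unlikely to have the same total.

To make this precise, fix a finite set $A\subset\mathbb R^d$. Let $\Pi$ be the number of subsets of $A$ that are initial segments of the order $\succ_x$ for some $x\in\mathcal X$.

**Lemma 3.** *Let $1\le k\le m/2$ and $q>0$. With probability at least*
$$1-m\,\nu(\mathbb R^d\setminus A)-\frac{\Pi}{\sqrt k}-\frac{\Pi^2}{\sqrt{mq}},$$
*the pair $(\Theta,k)$ is readable and has the following property. For all $j$, all $x,x'\in D_j$, and all $b\in A$ with $\nu(\{b\})\ge q$,*
$$b\succ_x\theta_j\iff b\succ_{x'}\theta_j .$$

Suppose, for instance, that $\nu$ has finite support, as with the sparse 0/1 rows of the fly hash [3]. Take $A$ to be the support and $q$ its smallest mass. The property then says that $z$ is constant on each cell. So as $k\to\infty$ with $k\le m/2$, the probability tends to one that *every function of $z$ is a linear function of $z$*.

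For the cells to be small, $\nu$ must also supply rows that tell distant inputs apart. Two coordinates are enough for this.

**Lemma 4.** *Let $2\le s\le d$ and $B,\epsilon>0$. If $x,x'\in S^{d-1}$ and $\|x-x'\|>\epsilon$, then some $b\in\mathbb Z^d$ with exactly $s$ nonzero entries satisfies*
$$b\cdot x>B,\qquad b\cdot x'<-B,\qquad \max_i|b_i|\le 1+2d(B+\sqrt s)/\epsilon .$$

### 3.3 A universal approximation theorem

Let $\omega$ be a distribution on the integers. By *random wiring with weights $\omega$* we mean that each unit independently chooses $s$ coordinates uniformly at random, and gives them independent weights from $\omega$.

**Theorem 5.** *Fix $2\le s\le d$ and $0<\alpha<1/2$. Suppose $\omega$ gives positive mass to every nonzero integer and has a finite moment of order $8sd$. Let $\Theta$ be randomly wired with weights $\omega$, and let $\alpha m\le k\le m/2$. Then for every $\epsilon>0$,*
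$$\Pr\big(E_\infty(\Theta,k)\le\epsilon\big)\to1\qquad\text{as }m\to\infty.$$
*The approximation is achieved by the readout (1).*

Rounded Gaussians satisfy the hypothesis. So does the difference of two independent Poisson variables, which one may think of as counts of excitatory and inhibitory synapses. The distribution of the rows does not depend on the target, the data, the accuracy or the width.

### 3.4 Adaptivity to manifold structure

The number $\Pi$ counts only orderings that occur on $\mathcal X$, so it is smaller for low-dimensional data. Define a *patch* of dimension $d_o$ and degree $\kappa$ to be a set
$$\{P(t)/\|P(t)\|:\ t\in\mathbb R^{d_o},\ P(t)\ne0\},$$
where $P:\mathbb R^{d_o}\to\mathbb R^d$ is a polynomial map of degree at most $\kappa$. After normalization, triangulated surfaces, spline surfaces and finite unions of subspaces are all covered by finitely many patches.

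**Theorem 6.** *Suppose $\mathcal X$ is covered by $K$ patches of dimension $d_o\geq 1$ and degree $\kappa$. Let $2\le s\le d$, $\beta\ge24sd_o$, $0<\delta<1$ and $0<\alpha m\le k\le m/2$. Let $\Theta$ be randomly wired with weights $\omega(n)\propto|n|^{-\beta-1}$, $n\ne0$. Then with probability at least $1-\delta$,*
$$E_\infty(\Theta,k)\le C\,d\,m^{-1/(3s\beta)},$$
*where $C$ depends on $K,d_o,\kappa,s,\beta,\alpha,\delta$ but not on $d$.*

We have not optimized the exponent. The point is that with $s=2$ and $\beta=48d_o$, a width of order $(d/\epsilon)^{O(d_o)}$ suffices. The data-independent manifold bound of [4, Theorem 8] has a much better exponent and allows more general manifolds, but it uses dense rows and its constants are exponential in $d$.

## 4 The trade-off between connectivity and activity

We now ask what the best sparse expansion can do. Throughout this section $1\le s\le d-1$, and $c_d,C_d$ denote positive constants that depend only on $d$.

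### 4.1 An explicit expansion

Instead of relying on random multiplicities, we can choose them. One family of units locates $s$ coordinates of the input. A second family has multiplicities arranged so that the number of its winners encodes the other $d-s$ coordinates.

**Lemma 7.** *For every integer $N\ge2$ there is a readable pair $(\Theta,k)$ of fan-in $s$ with*
$$m\le C_dN^{d-1},\qquad k\le C_dN^{d-s},\qquad\max_j\operatorname{diam}(D_j)\le C_d/N .$$

### 4.2 A matching lower bound

For $y\in[0,1]^{d-1}$, let $x(y)$ be the unit vector in the direction of $(e^{y_1},\dots,e^{y_{d-1}},1)$. For a shift $u\in[0,1)^{d-1}$, define the grid
$$G_u=\big\{x\big((g+u)/N\big):\ g\in\{0,\dots,N-1\}^{d-1}\big\}.$$
It has $N^{d-1}$ well-separated points. Seen through any $s$ coordinates, however, they point in few directions, and this leaves most units idle.

**Lemma 8.** *If $\Theta$ has fan-in $s$, then however many rows it has, at most $\binom ds(2N)^{s-1}k$ units fire anywhere on $G_u$.*

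Let $E_p^*(m,k,s)$ be the infimum of $E_p(\Theta,k')$ over all $k'\le k$ and all matrices $\Theta$ of fan-in $s$ with at most $m$ rows. The two lemmas determine its order.

**Theorem 9.** *For all $m,k\ge1$ and all $1\le p\le\infty$,*
$$c_d\left(m^{-1/(d-1)}+k^{-1/(d-s)}\right)\ \le\ E_p^*(m,k,s)\ \le\ C_d\left(m^{-1/(d-1)}+k^{-1/(d-s)}\right).$$

The first term is unavoidable for any $m$ fixed features, whatever their connectivity. So a layer with a single input per unit can match the best dense layer of comparable width. The whole cost of sparse connectivity lies in the second term. When neither budget is wasted, the fraction of active units at accuracy $\epsilon$ is of order $\epsilon^{s-1}$.

In Theorem 9 the matrix is chosen before the target. Reversing this order barely reduces the activity that is needed.

**Theorem 10.** *For every $k\geq 1$ there is a 1-Lipschitz function $f$ with the following property. For every matrix of fan-in $s$, with any number of rows and at most $k$ winners, and for every readout $w$,*
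$$\|f-w\cdot z\|_1\ge c_d\,\big(k\log(k+1)\big)^{-1/(d-s)} .$$

## 5 Continuously distributed weights

Call $\nu$ a *continuous distribution of fan-in $s$* if it is a mixture, over sets $I$ of size $s$, of distributions that have a density on $\mathbb R^I$. Sparse Gaussian rows are the standard example. Under such a distribution there are almost surely no copies, and almost every input is free of ties.

In the average-case norms, our mechanism survives.

**Theorem 11.** *Let $1\le s\le d-1$.*

*(a) For $p<\infty$, the upper bound of Theorem 9 is attained throughout a nonempty open set of matrices with a fixed sparsity pattern of fan-in $s$.*

*(b) There are a continuous distribution $\nu$ of fan-in $s$ and a sequence $k(m)=o(m)$ with the following property. If the rows are drawn independently from $\nu$, then $E_p(\Theta,k(m))\to0$ in probability for every $p<\infty$.*

In the uniform norm it does not, and no other readout can take its place.

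**Theorem 12.** *Let $d\ge2^{s+2}$, and draw the rows independently from any continuous distribution of fan-in $s$. Then for all $1\le k<m$, almost surely*
$$E_\infty(\Theta,k)\ge\frac1{2d^2}.$$

The proof uses a theorem of Borsuk–Ulam type to find an $(s+1)$-dimensional box of inputs whose corners all have the same threshold. On these corners the network behaves like an additive model.

Theorems 5 and 12 have a curious joint consequence. For $2\le s\le\log_2d-2$, sparse Gaussian wiring is not a uniform universal approximator, but it becomes one when its weights are rounded to integers.

## 6 Discussion

Global inhibition is usually credited with making codes sparse and decorrelated. Our results show that it can also restore the interactions between input coordinates that sparse wiring removes. Its capacity to do so is governed by the number of winners, so the two kinds of sparsity trade off against each other, as quantified by Theorem 9. This complements the analysis of [10], which relates fan-in to the dimension of the representation.

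These are statements about what the architecture can represent. The widths involved are far larger than the fly's, and our readouts require the number of winners to be controlled with increasing precision as $\epsilon\to0$. We do not claim that any organism uses them.

Several questions remain open. The optimal matrix of Lemma 7 is designed, and we do not know whether independent rows can attain the same rate. We do not know whether sparse Gaussian rows are universal in $L^2$. Finally, Theorem 12 shows that continuous weights need fan-in at least about $\log_2d$ for uniform approximation, and it would be interesting to find the true threshold.

## 7 Proofs

### 7.1 Proof of Lemma 1

For $\sigma\in\{\pm1\}^{s+1}$, let $\sigma x$ be $x$ with its first $s+1$ coordinates multiplied by these signs. Define
$$TF(x)=2^{-(s+1)}\sum_\sigma\sigma_1\cdots\sigma_{s+1}F(\sigma x).$$
This operator does not increase any of our norms, and it fixes $f$. It annihilates any function that ignores one of the first $s+1$ coordinates. Hence $\|f\|_p=\|T(f-F)\|_p\le\|f-F\|_p$. ∎

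### 7.2 Proof of Lemma 2

At every input, unit $j^+$ is ranked immediately after unit $j$. So $z_j-z_{j^+}$ equals 1 if $j$ has rank $k$, and 0 otherwise. It is therefore the indicator of $D_j$, and $\widehat f=f_j$ there. If $f$ is 1-Lipschitz, then $|f-f_j|\le\operatorname{diam}(D_j)$ on $D_j$. ∎

### 7.3 Proof of Lemma 3

Let $\mathcal W$ be the family of initial segments counted by $\Pi$. For $W\in\mathcal W$, put $n(W)=\#\{i:\theta_i\in W\}$. Consider three events.

- (i) All rows lie in $A$.
- (ii) $n(W)\ne k$ for all $W\in\mathcal W$.
- (iii) $n(W)\ne n(W')$ for all $W,W'\in\mathcal W$ with $\nu(W\triangle W')\ge q$.

Event (i) fails with probability at most $m\,\nu(\mathbb R^d\setminus A)$.

For (ii), the variable $n(W)$ is binomial, and its chance of equaling $k$ is largest when $\nu(W)=k/m$. By Stirling's bounds, this chance is at most $\sqrt{m/(2\pi k(m-k))}\le1/\sqrt k$. So (ii) fails with probability at most $\Pi/\sqrt k$.

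For (iii), let $L$ be the number of rows in $W\triangle W'$. Given $L$, the difference $n(W)-n(W')$ is a sum of $L$ independent, identically distributed signs. It is nonzero if $L$ is odd. If $L$ is even, it vanishes with probability at most $\binom L{L/2}2^{-L}\le(L+1)^{-1/2}$. Since $L$ is binomial with success probability at least $q$,
$$\Pr\big(n(W)=n(W')\big)\le\mathbb E\,(L+1)^{-1/2}\le\big(\mathbb E\,(L+1)^{-1}\big)^{1/2}\le(mq)^{-1/2}.$$
So (iii) fails with probability at most $\Pi^2/\sqrt{mq}$.

Assume all three events. Suppose unit $j$ is the $c$th copy of its row. For $x\in D_j$, let $W_x=\{b\in A:b\succ_x\theta_j\}$. Both $W_x$ and $W_x\cup\{\theta_j\}$ belong to $\mathcal W$, and
$$k=n(W_x)+c .$$
If $j$ were the last copy, then $n(W_x\cup\{\theta_j\})=k$, contrary to (ii). This proves readability. If also $x'\in D_j$, then $n(W_{x'})=k-c=n(W_x)$. By (iii), $\nu(W_x\triangle W_{x'})<q$, so this symmetric difference contains no point of mass at least $q$. ∎

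### 7.4 Proof of Lemma 4

Put $y=(x+x')/2$ and $h=(x-x')/2$. These vectors are orthogonal, and $\|h\|>\epsilon/2$. Let $u=y/\|y\|$, or let $u$ be any unit vector orthogonal to $h$ if $y=0$. Lagrange's identity gives
$$\sum_{i<j}(u_ih_j-u_jh_i)^2=\|h\|^2 .$$
So for some pair $i,j$ and some choice of sign, the vector $v=\pm(u_ie_j-u_je_i)$ has $v\cdot h>\epsilon/(2d)$. Since $v\cdot y=0$, we have $v\cdot x=v\cdot h=-v\cdot x'$.

Choose a set $I\supset\{i,j\}$ of size $s$. Multiply $v$ by $2d(B+\sqrt s)/\epsilon$, and then move each coordinate in $I$ by at most 1 to a nonzero integer. This changes inner products with unit vectors by at most $\sqrt s$. The resulting vector $b$ has the stated properties. ∎

### 7.5 Proofs of Theorems 5 and 6

We use the following form of Warren's bound [16]; see [13, Theorem 6.2.1].

**Lemma 13.** *If $n\ge r\ge1$, then $n$ real polynomials of degree at most $\kappa$ in $r$ variables, where $\kappa\geq1$, take at most $(50\kappa n/r)^r$ sign patterns in $\{-,0,+\}^n$. In particular, for all $n,r\ge1$ the number of patterns is at most $(50\kappa n)^r$.*

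We first derive a bound common to both theorems. Suppose $\mathcal X$ is covered by $K$ patches of dimension $d_o$ and degree $\kappa$. Let $\nu$ be the law of a row, and fix $0<\epsilon\le1$.

Choose $B$ so that $\nu(\|\theta\|>B)\le\alpha/2$. It depends only on $\omega,s,\alpha$. By a Chernoff bound, with probability at least $1-e^{-\alpha m/6}$, fewer than $k$ rows have norm above $B$. In that case, at every input fewer than $k$ scores exceed $B$, and more than $m-k\ge k$ scores are at least $-B$. Thus
$$|\theta_j\cdot x|\le B\qquad\text{whenever }x\in D_j.\tag{2}$$

Set
$$R=1+2d(B+\sqrt s)/\epsilon,\qquad q=d^{-s}\min_{1\le|n|\le R}\omega(n)^s .$$
For a parameter $Q\ge R$, let $A$ consist of the integer vectors with at most $s$ nonzero entries, each at most $Q$ in absolute value. Then $|A|\le(3dQ)^s$.

Suppose that (2) and the conclusion of Lemma 3 both hold, and that some cell $D_j$ contains points $x,x'$ at distance greater than $\epsilon$. Lemma 4 gives $b\in A$ with $\nu(\{b\})\ge q$ and
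$$b\cdot x>B\ge\theta_j\cdot x,\qquad b\cdot x'<-B\le\theta_j\cdot x'.$$
This contradicts Lemma 3. So all cells have diameter at most $\epsilon$, and $E_\infty\le\epsilon$ by Lemma 2.

It remains to bound $\Pi$. On a patch, the order $\succ_x$ on $A$ is determined by the signs of the $|A|^2$ polynomials $(a-b)\cdot P(t)$, for $a,b\in A$. Each order has $|A|+1$ initial segments. By Lemma 13,
$$\Pi\le2|A|\,K\,(50\kappa|A|^2)^{d_o}.$$
Write $\gamma=s(4d_o+2)$. Collecting the failure probabilities gives
$$\Pr(E_\infty>\epsilon)\ \le\ e^{-\alpha m/6}+ms\,\omega(|n|>Q)+\frac{C\,(dQ)^\gamma}{\sqrt{mq}},\tag{3}$$
where $C$ depends only on $K,d_o,\kappa,s,\alpha$.

*Theorem 5.* The sphere is covered by the $2d$ patches obtained by normalizing the hyperplanes $\{x_i=\pm1\}$. So we may take $d_o=d-1$, and then $\gamma<4sd$. Let $Q=m^{1/(8sd)}$, which exceeds $R$ for large $m$. The second term of (3) equals $s\,Q^{8sd}\,\omega(|n|>Q)$, and it tends to zero by the moment assumption. The third tends to zero because $q>0$ is fixed and $Q^\gamma=o(\sqrt m)$. ∎

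*Theorem 6.* Here constants depend only on the parameters listed in the theorem. Take $Q=C_1m^{1/\beta}$, with $C_1\ge1$ large enough that the second term of (3) is at most $\delta/3$. Since $R\le Cd/\epsilon$, we have $q\ge c\,(\epsilon/d)^{s(\beta+2)}$. Since $\gamma\le\beta/4$, the third term of (3) is at most
$$C\,(d/\epsilon)^{\beta/4+s(\beta+2)/2}\,m^{-1/4}\ \le\ C\left((d/\epsilon)^{3s\beta}/m\right)^{1/4}.$$
Suppose $m\ge C_2(d/\epsilon)^{3s\beta}$, with $C_2$ large. Then $Q\ge R$, and the first and third terms are each at most $\delta/3$. Now take $\epsilon=d\,(C_2/m)^{1/(3s\beta)}$. If this exceeds 1, the claim follows from $E_\infty\le1$. ∎

### 7.6 Proof of Lemma 7

*The construction.* Let $r=d-s$ and $L=d^rN$. For $i\in[d]$, put
$$M_i=\sum_{\ell=0}^{r-1}i^\ell L^\ell .$$
The matrix has two kinds of rows.

- *Probes.* For $i\in[d]$, $\sigma\in\{\pm1\}$ and $1\le t\le N-1$, include $2^dM_i$ copies of $\sigma(N/t)e_i$. For each $i$, include $2^{i-1}$ further copies of $-Ne_i$. Let $k$ be one more than the total number of probe units.
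- *Counters.* For each $I\subset[d]$ of size $s$, take a $(1/N)$-net of the unit sphere of $\mathbb R^I$, of size at most $C_dN^{s-1}$. Include $k+1$ copies of each vector in the union of these nets.

Then $k\le C_dN^{d-s}$ and $m\le C_dN^{d-1}$. Probes have norm greater than 1, so no probe is a counter.

Given $x$, let $a$ be the highest-ranked counter vector, and let $P(x)\le k-1$ be the number of probe units ranked above it. The last winner is copy number $k-P(x)$ of $a$. Hence the pair is readable, and two inputs in the same cell share both $a$ and $P(x)$. We show that these determine $x$ to within $C_d/N$.

*What $a$ reveals.* Let $\rho=a\cdot x$. Unit vectors at distance at most $1/N$ have inner product at least $1-1/(2N^2)$. Therefore
$$\rho\ge\big(1-1/(2N^2)\big)\|x_J\|\qquad\text{for every }J\subset[d]\text{ of size }s.\tag{4}$$
In particular $0<\rho\le1$. Put $v=x/\rho$. Then $\|v\|\ge1$, and $\|v_J\|\le1+1/N^2$ for all such $J$.

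Fix a set $I$ of size $s$, depending only on $a$, with $a\in\mathbb R^I$. Since $a\cdot v=1$,
$$\|v_I-a\|^2=\|v_I\|^2-1\le4/N^2.\tag{5}$$

*What $P(x)$ reveals.* The probe $\sigma(N/t)e_i$ is ranked above $a$ if $\sigma Nv_i>t$, and below $a$ if $\sigma Nv_i<t$. Let $h_i$ be the number of distinct probe vectors on coordinate $i$ that are ranked above $a$. Since $N|v_i|\le N+1$,
$$0\le h_i\le N-1,\qquad N|v_i|-2\le h_i\le N|v_i|.\tag{6}$$
Let $\chi_i\in\{0,1\}$ indicate whether $-Ne_i$ is ranked above $a$. Then
$$P(x)=2^d\sum_iM_ih_i+\sum_i2^{i-1}\chi_i .$$

Let $x'$ lie in the same cell as $x$, and mark its quantities with primes. Reducing $P(x)=P(x')$ modulo $2^d$ shows that $\chi=\chi'$. With $\Delta_i=h_i-h_i'$, it follows that
$$0=\sum_iM_i\Delta_i=\sum_{\ell=0}^{r-1}L^\ell\sum_ii^\ell\Delta_i .$$
Each inner sum is an integer of absolute value less than $L$. The first nonzero one would have to be divisible by $L$, so they all vanish:
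$$\sum_{i\notin I}i^\ell\Delta_i=-\sum_{i\in I}i^\ell\Delta_i,\qquad\ell=0,\dots,r-1 .$$
For $i\in I$, (5) and (6) give $|\Delta_i|\le6$. The display is thus an invertible Vandermonde system for the $r$ remaining unknowns, with bounded right-hand side. Hence $|\Delta_i|\le C_d$ for every $i$. By (6), $\big||v_i|-|v_i'|\big|\le C_d/N$.

Because $\chi_i=\chi_i'$, the numbers $v_i,v_i'$ are either both negative or both at least $-1/N$. In either case,
$$|v_i-v_i'|\le\big||v_i|-|v_i'|\big|+2/N .$$
Finally, $x$ and $x'$ are the projections of $v$ and $v'$ onto the unit ball, so $\|x-x'\|\le\|v-v'\|\le C_d/N$. ∎

### 7.7 Proof of Lemma 8

Assign each unit to a set $I$ of size $s$ that contains the support of its row. A winner must be among the first $k$ units of its own group. The ranking within group $I$ depends only on the direction of $x_I$.

Put $g_d=0$. On $G_u$, the direction of $x_I$ is determined by the differences $g_i-g_{i_0}$ for $i\in I$, where $i_0$ is a fixed element of $I$. There are at most $(2N)^{s-1}$ possibilities for these. So each of the $\binom ds$ groups contributes at most $(2N)^{s-1}k$ winners over the whole grid. ∎

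### 7.8 Proof of Theorem 9

For the upper bound, take the largest $N$ for which the size bounds of Lemma 7 fit both budgets, and apply Lemma 2. If even $N=2$ does not fit, then $m$ or $k$ is bounded in terms of $d$, and $E_p\le1$ suffices.

For the lower bound it is enough to treat $p=1$. We count sign patterns, following Warren's method [16]. Let $n=N^{d-1}$ and $\psi(u)=\min_i\min(u_i,1-u_i)$. For a sign vector $\xi\in\{\pm1\}^n$, indexed by the points $g$, define
$$f_\xi\big(x((g+u)/N)\big)=c_d\,\xi_g\,\psi(u)/N .$$
The bump $\psi$ is 1-Lipschitz and vanishes on the boundary of the cube, and the chart $y\mapsto x(y)$ is bi-Lipschitz. So $f_\xi$ is 1-Lipschitz if $c_d$ is small. Extend it to a 1-Lipschitz function on the sphere.

For a function $F$, let $H_u(\xi,F)$ be the number of points of $G_u$ at which the sign of $F$ differs from the corresponding entry of $\xi$. At each such point, $|f_\xi-F|\ge c_d\psi(u)/N$. Integrating over the chart gives, with a new constant,
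$$\|f_\xi-F\|_1\ \ge\ \frac{c_d}N\int_{[0,1)^{d-1}}\psi(u)\,\frac{H_u(\xi,F)}n\,du .\tag{7}$$
Also, by Hoeffding's inequality, a uniformly random $\xi$ satisfies
$$\Pr(\xi\text{ differs from a given sign pattern in at most }n/4\text{ places})\le e^{-n/8}.\tag{8}$$

Now fix a network within the budgets. Take $N=\lceil C_d\min(m^{1/(d-1)},k^{1/(d-s)})\rceil$, with $C_d$ large enough that
$$r:=\min\Big(m,\ \tbinom ds(2N)^{s-1}k\Big)\le n/200 .$$
By Lemma 8, the values of $w\cdot z$ on $G_u$ are $n$ linear forms in at most $r$ variables. By Lemma 13, they take at most $(50n/r)^r\le e^{n/20}$ sign patterns. By (8), with probability at least $1/2$ over $\xi$, we have $\min_wH_u(\xi,w\cdot z)>n/4$. So this minimum has expectation at least $n/8$ for every $u$.

Applying (7) gives $\mathbb E_\xi\inf_w\|f_\xi-w\cdot z\|_1\ge c_d/N$. Some $\xi$ attains this bound, and $1/N$ has the order claimed. ∎

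### 7.9 Proof of Theorem 10

Keep the notation of Section 7.8, but now put $r=\binom ds(2N)^{s-1}k$. We will choose $N\geq2$ so that $r\le n$. Let $\mathcal S$ be the set of all sign patterns of $w\cdot z$ on $G_0$. Here we allow every readout, every matrix of fan-in $s$, every priority order for ties, and every number of winners up to $k$.

Deleting units that never fire on $G_0$ does not change the winners there. By Lemma 8, we may therefore assume that there are at most $r$ units, numbered in priority order. We count as follows.

- There are at most $r^2\,2^{dr}$ choices for the number of units, the number of winners and the supports.
- Given these, the codes on $G_0$ are determined by the signs of at most $nr^2$ linear forms $(\theta_i-\theta_j)\cdot x$ in at most $sr$ variables. By Lemma 13 there are at most $(50nr^2)^{sr}$ possibilities.
- Given the codes, the readout produces at most $(50n)^r$ sign patterns.

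Thus $\log|\mathcal S|\le C_d\,r\log n\le C_d'\,kN^{s-1}\log N$. Take $N=\lceil C_d''(k\log(k+1))^{1/(d-s)}\rceil$, with $C_d''$ large. Then $r\le n$ and $\log|\mathcal S|<n/8$. By (8), some $\xi$ differs from every member of $\mathcal S$ in more than $n/4$ places.

Up to normalization, $G_u$ is the image of $G_0$ under a positive diagonal matrix. Absorbing this matrix into $\Theta$, while keeping the priority order, preserves the fan-in. So every sign pattern realized on any $G_u$ also belongs to $\mathcal S$. Hence $H_u(\xi,w\cdot z)>n/4$ for all shifts and all networks, and (7) proves the theorem with $f=f_\xi$. ∎

### 7.10 Proof of Theorem 11

Start with a matrix from Lemma 7, with rows $\theta_1,\dots,\theta_{m_0}$, with $k_0$ winners, and with code $z$. After subtracting a constant, a 1-Lipschitz target has $|f|\le1$. Its readout (1) then has coefficients $|w_j|\le2$.

For each $j$, fix a set $I_j$ of size $s$ that contains the support of $\theta_j$. For small $\eta>0$, let $U_j$ be the open ball in $\mathbb R^{I_j}$ with center $(1-j\eta)\theta_j$ and radius $\eta^2$. Call an input $x$ *good* if, whenever $z_j(x)=1$ and $z_i(x)=0$, every vector in $U_j$ has a higher score at $x$ than every vector in $U_i$.

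Suppose that no two distinct rows tie at $x$, as is true for almost every $x$. Consider a winner $j$ and a loser $i$. If $\theta_i\ne\theta_j$, their scores differ, and the gap persists for small $\eta$. If $\theta_i=\theta_j$, then both are copies of the leading counter and $j<i$, so the gap is at least $\eta\rho-2\eta^2$. Thus $x$ is good for all small $\eta$. By dominated convergence, the $\mu$-measure $b(\eta)$ of the inputs that are not good tends to zero.

*Part (a).* Every matrix with rows in $U_1\times\dots\times U_{m_0}$ has code $z$ at good inputs. So it satisfies $E_p\le C_d/N+2m_0\,b(\eta)^{1/p}$. Take $\eta$ small.

*Part (b).* We use one such construction for each *level* $\ell=1,2,\dots$. The quantities $m_0,k_0,\eta,\gamma$ below depend on $\ell$. At level $\ell$, take cells of diameter at most $1/\ell$. Then take $\eta,\gamma>0$ so small that
$$2m_0\,b(\eta)^{1/\ell}\le\frac1\ell,\qquad 2m_0\,\frac{(k_0+1)\gamma}{1-\gamma}\le\frac1\ell .\tag{9}$$
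By (4), we may also require that at every input, all vectors in the $k_0+1$ balls belonging to the leading counter have score at least $1/(2\sqrt d)$.

Rescale level $\ell$ by a factor $\Lambda_\ell$, chosen so that $\Lambda_\ell/(2\sqrt d)$ exceeds the norm of every rescaled vector of a lower level. Choose positive probabilities $\pi_\ell$ that decrease so quickly that $\sum_{\ell'>\ell}\pi_{\ell'}<\gamma\pi_\ell/m_0$ for each $\ell$. To sample from $\nu$, pick level $\ell$ with probability $\pi_\ell$, pick one of its $m_0$ rescaled balls uniformly, and pick a uniform point of that ball. This is a continuous distribution of fan-in $s$.

Fix $\ell$, and put $n=\pi_\ell m/m_0$ and $k=\lfloor k_0n\rfloor$. By the law of large numbers, the following hold with probability tending to one as $m\to\infty$.

- Each ball of level $\ell$ is picked by between $(1-\gamma)n$ and $(1+\gamma)n$ units.
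- At most $\gamma n-1$ units come from higher levels.

Assume both. At every input, the leading counter's balls hold at least $(k_0+1)(1-\gamma)n\ge k$ units, so no unit of a lower level wins. The number of winners from level $\ell$ is therefore within $\gamma n$ of $k_0n$.

Let $\bar z_j$ be the fraction of the units of ball $j$ that fire. It is a linear function of the new code. At a good input, the units of the $k_0$ balls with $z_j=1$ precede all other units of level $\ell$, and their number is within $k_0\gamma n$ of $k_0n$. Hence at good inputs
$$|\bar z_j-z_j|\le(k_0+1)\gamma/(1-\gamma)\qquad\text{for all }j.$$
Elsewhere $|\bar z_j-z_j|\le1$. By (9), $\|f-w\cdot\bar z\|_\ell\le3/\ell$.

We have shown that $\Pr(E_\ell\le3/\ell)\to1$ for each fixed $\ell$. Now let $\ell=\ell(m)$ tend to infinity slowly enough that this probability still tends to one. Then $k/m\le\pi_\ell\to0$, and $E_p\le E_\ell$ once $\ell\ge p$. ∎

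### 7.11 Proof of Theorem 12

We use the Borsuk–Ulam theorem for products of spheres, due to Fadell and Husseini [5]; see also [12]. For $\sigma\in\{\pm1\}^r$ and $v=(v_1,\dots,v_r)$, write $\sigma v=(\sigma_1v_1,\dots,\sigma_rv_r)$ and $\sigma_T=\prod_{i\in T}\sigma_i$.

**Lemma 14** ([5])**.** *Let $\mathcal T$ be a family of nonempty subsets of $[r]$. For each $T\in\mathcal T$, let $F_T:S^{n_1}\times\dots\times S^{n_r}\to\mathbb R$ be continuous, with $F_T(\sigma v)=\sigma_TF_T(v)$. Suppose that the polynomial $\prod_{T\in\mathcal T}\sum_{i\in T}t_i$ over $\mathbb F_2$ does not lie in the ideal $(t_1^{n_1+1},\dots,t_r^{n_r+1})$. Then the functions $F_T$ have a common zero.*

We need the following standard consequence. If $n_i=2^{i-1}$, then every continuous real function $\tau$ on the product is constant on some orbit $\{\sigma v\}$. To see this, take $F_T(v)=\sum_\sigma\sigma_T\,\tau(\sigma v)$ for all nonempty $T$. In the lexicographic order with $t_r>\dots>t_1$, the leading monomial of the polynomial is $\prod_Tt_{\max T}=\prod_it_i^{2^{i-1}}$, which is outside the ideal. At a common zero, all nonconstant Fourier coefficients of $\sigma\mapsto\tau(\sigma v)$ vanish.

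Below we extend the code and the target from the sphere to nonzero vectors, making them constant along rays.

*Step 1: the readout is also accurate on fractional codes.* Let $Z(x)$ be the set of maximizers of $\sum_j\zeta_j\,\theta_j\cdot x$ over the polytope $\{\zeta\in[0,1]^m:\sum_j\zeta_j=k\}$. It is the convex hull of the codes obtained by resolving ties at $x$ in all possible ways.

Condition on the supports of the rows. Fix a set $J$ of at least two units, and fix $j_0\in J$. The map
$$(\Theta,x)\mapsto\big((\theta_j-\theta_{j_0})\cdot x\big)_{j\in J\setminus\{j_0\}}$$
is a submersion on $\mathbb R^{sm}\times(0,\infty)^d$. Indeed, for $j\ne j_0$, varying an entry of $\theta_j$ changes component $j$ alone, at a nonzero rate. By the transversality theorem [6, Chapter 2], for almost every $\Theta$, zero is a regular value of this map as a function of $x$.

So, almost surely, whenever the units of a set $J$ tie at a positive vector $x$, the differences $\theta_j-\theta_{j_0}$ are linearly independent. Every strict ordering of $J$ then occurs at inputs arbitrarily close to $x$. It follows that every vertex of $Z(x)$ is the code of inputs arbitrarily close to $x$. If $f$ is continuous and $\|f-w\cdot z\|_\infty\le\epsilon$, then by taking limits and convex combinations,
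$$|f(x)-w\cdot\zeta|\le\epsilon\qquad\text{for all }x\in(0,\infty)^d\text{ and }\zeta\in Z(x).\tag{10}$$

*Step 2: a box on which the codes cancel.* Let $r=s+1$. Choose disjoint blocks $I_1,\dots,I_r\subset[d-1]$ with $|I_i|=2^{i-1}+1$. This is possible because their total size is $2^{s+1}+s\le d-1$. Let $v_i$ range over the unit sphere of $\mathbb R^{I_i}$, and put
$$X(v)=(1,\dots,1)+\tfrac12\sum_iv_i\ \in\ [1/2,3/2]^d .$$

Let $\varphi(t)=1/(1+e^{-t})$. For $\eta>0$, define a soft threshold $\tau_\eta(x)$ and a soft code $\zeta_\eta(x)$ by
$$\zeta_{\eta,j}(x)=\varphi\big((\theta_j\cdot x-\tau_\eta(x))/\eta\big),\qquad\sum_j\zeta_{\eta,j}(x)=k .$$
Since $0<k<m$, the threshold exists, is unique, and is continuous in $x$. By Lemma 14, there is a point $v^\eta$ such that $\tau_\eta(X(\sigma v^\eta))$ does not depend on $\sigma$.

Each row $\theta_j$ misses at least one of the $s+1$ blocks, say $I_i$. Then $\zeta_{\eta,j}(X(\sigma v^\eta))$ does not depend on $\sigma_i$. Consequently
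$$\sum_\sigma\sigma_{[r]}\,\zeta_\eta\big(X(\sigma v^\eta)\big)=0 .$$
Let $\eta\to0$ along a subsequence on which $v^\eta\to v$ and each of these soft codes converges, to a limit $\zeta^\sigma$. Write $x^\sigma=X(\sigma v)$. Then $\sum_\sigma\sigma_{[r]}\zeta^\sigma=0$.

If $\theta_i\cdot x^\sigma>\theta_j\cdot x^\sigma$, the difference between the two arguments of $\varphi$ tends to infinity. So $\zeta_i^\sigma=1$ or $\zeta_j^\sigma=0$. In other words, every unit with $\zeta^\sigma_j>0$ scores at least as high as every unit with $\zeta^\sigma_i<1$. Hence $\zeta^\sigma\in Z(x^\sigma)$. Combining this with (10),
$$\Big|\sum_\sigma\sigma_{[r]}\,f(x^\sigma)\Big|\le2^r\epsilon .\tag{11}$$
The points $x^\sigma$ do not depend on $f$ or $w$.

*Step 3: a hard target.* Let $y,y'$ be two distinct corners $x^\sigma$, and let $u,u'$ be their normalizations. We have $y=u/u_d$ with $1/u_d\le\frac32\sqrt d$, and likewise for $y'$. So
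$$1\le\|y-y'\|\le\Big(\tfrac32\sqrt d+\tfrac94d\Big)\|u-u'\|\le4d\,\|u-u'\| .$$
Fix one normalized corner $u$, and define $f(x)=\max\big(0,\ 1/(4d)-\|x-u\|\big)$ on the sphere. This function is 1-Lipschitz. It equals $1/(4d)$ at one corner and vanishes at the others. Since $2^r\le d/2$, inequality (11) gives $\epsilon\ge1/(2d^2)$. ∎
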